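\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tZ}{\widetilde Z}

\title{\bf Sharp Generalization Error Bounds for Noisy, Iterative Algorithms with Data-Dependent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise in an iterative learning algorithm limits how much it can overfit. Pensia, Jog, and Loh (2018) bounded the generalization error of such algorithms by $O(\sqrt{\Gamma/n})$, where $n$ is the sample size and $\Gamma$ is the total signal-to-noise ratio of the updates. The faster rate $O(\sqrt{\Gamma}/n)$ is known for uniform sampling, but their bound also allows the choice and order of the examples to depend on the data. We determine how far it can be improved in this generality. For convex training losses, the worst-case error is, up to logarithmic factors, $\Gamma^{1/4}/\sqrt n$ for the last iterate, $\Gamma^{5/16}/\sqrt n$ for the average of the iterates, and $\Gamma^{1/2}/\sqrt n$ for an arbitrary function of the path. For functions of $m$ iterates, our upper and lower bounds agree up to a constant for every $m$. The upper bounds are dimension-free and require no smoothness, and the lower bounds hold even if every example is used exactly once per epoch. Without convexity, the last iterate alone attains the original bound up to a logarithmic factor.
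\end{abstract}

\section{Introduction}

Many training procedures examine the data before deciding how to use them. Importance sampling, curricula, data filtering, and hard example mining all make the sequence of examples depend on the training set. This dependence is a source of overfitting in its own right, because each selection can pass information about the entire sample to the parameters. It is also hard to analyze through algorithmic stability, since replacing one point may change every selection.

Pensia, Jog, and Loh~\cite{PJL} gave a guarantee that tolerates such dependence. Suppose update $t$ has norm at most $\eta_tL$ and is perturbed by Gaussian noise of variance $\sigma_t^2$, and let $\Gamma=\sum_t\eta_t^2L^2/\sigma_t^2$. Using the mutual information bound of Xu and Raginsky~\cite{XR}, they showed that any function of the iterates has generalization error $O(\sqrt{\Gamma/n})$, under any sampling rule that does not look at the iterates. They observed that Mou et al.~\cite{Mou} obtain a better dependence on $n$ for uniform sampling, and raised the problem of proving lower bounds.

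We find the worst-case generalization error under data-dependent sampling, and the answer depends on what the algorithm outputs. Consider convex training losses, evaluation losses in $[0,1]$, constant stepsize and noise level with $\eta L\le\sigma$, and $\Gamma\ge\log n$. The worst-case error then has the following order, capped at $1$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Output & Worst-case error & Gap between our bounds\\
\hline
last iterate & $(\Gamma\log n)^{1/4}/\sqrt n$ & constant\\
function of $m\le\Gamma/\log n$ iterates & $(m\Gamma\log n)^{1/4}/\sqrt n$ & constant\\
average of all iterates & $\Gamma^{5/16}(\log n)^{3/16}/\sqrt n$ & $O(\sqrt{\log\Gamma})$\\
function of the whole path & $\Gamma^{1/2}/\sqrt n$ & constant\\
\hline
\end{tabular}
\end{center}
The bound of~\cite{PJL} is therefore optimal as stated, but it can be improved polynomially for the two most common outputs. Up to logarithmic factors, constant error first becomes possible at $\Gamma=n$ for the path, at $\Gamma=n^{8/5}$ for the average, and at $\Gamma=n^2$ for the last iterate. The reason for the improvement is compression: after a small change to the noise, the last iterate can be reproduced exactly from about $\sqrt{\Gamma/\log n}$ of the sampled points.

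The refinements of~\cite{PJL} in~\cite{Negrea,Bu,Haghifam,Li,WGC} choose the indices independently of the data. In particular, Li et al.~\cite{Li} prove the rate $O(\sqrt\Gamma/n)$ for the whole path under uniform sampling. Issa et al.~\cite{Issa} keep the sampling assumption of~\cite{PJL} and bound the maximal leakage, which gives better tails but is never smaller than the mutual information. London~\cite{London} allows data-dependent sampling at the price of its divergence from uniform sampling, which is $T\log n$ for a deterministic rule run for $T$ steps. To our knowledge, $\sqrt{\Gamma/n}$ has remained the best dimension-free bound for arbitrary sampling rules and bounded evaluation losses.

Our proofs draw on several earlier ideas. The upper bounds combine conditional mutual information and its link to sample compression~\cite{SZ}, Maurey's sparsification~\cite{Pisier}, and couplings that steer one process onto another by shifting its noise~\cite{ATW,FMTT}. The closest such coupling is that of Altschuler and Chewi~\cite{AC}, who also exploit local errors with small mean. For averages we use auxiliary noise, as in Neu et al.~\cite{Neu}, and multilevel Monte Carlo~\cite{Giles}. On the side of lower bounds, Shumailov et al.~\cite{Shumailov} showed experimentally that reordering data can control training. Feldman et al.~\cite[Section 6]{FKT} used time-varying contractions to show that averaging can defeat privacy amplification. Steinke et al.~\cite[Section 4.3]{Last} stored a path in its last iterate by unbounded non-convex amplification, and Schliserman et al.~\cite{SSK} stored the training set in the iterate using maxima of convex functions. Our constructions must do their storage with updates that are no larger than the noise.

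Section~\ref{SecSetting} describes the setting. Section~\ref{SecMain} contains the upper and lower bounds, and Section~\ref{SecExamples} treats stochastic gradient Langevin dynamics (SGLD) and a simple data filter. The supporting lemmas are proved in the Appendix.

\section{Problem setting}
\label{SecSetting}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $X^{(t)}=(X_1,\dots,X_t)$. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences.

\subsection{Preliminaries}

The training set $S=(z_1,\dots,z_n)$ consists of $n\ge2$ independent draws from a distribution $\mu$ on $\mathcal Z$. For an evaluation loss $\ell$, let $L_\mu(w)=\E_{Z\sim\mu}\ell(w,Z)$ and $L_S(w)=\frac1n\sum_i\ell(w,z_i)$. An algorithm with output $W$ has \emph{generalization error}
\[
\gen:=\E[L_\mu(W)-L_S(W)].
\]
We will often use the following standard inequality, valid for any distribution $\QQ$, and its conditional version:
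\begin{equation}
\label{EqnRef}
I(X;Y)\le\E\,\KL(\PP_{Y|X}\,\|\,\QQ).
\end{equation}

\subsection{Generalization error bounds}

Let $\tZ$ consist of $2n$ independent draws from $\mu$, arranged in $n$ pairs. Let $U$ be an independent uniform element of $\{0,1\}^n$, and form $S$ by taking element $U_i$ of pair $i$. The algorithm sees only $S$. Its \emph{conditional mutual information} is
\[
\CMI:=I(U;W\mid\tZ)\le I(U,\tZ;W)=I(S;W).
\]

\begin{lemma}
\label{LemGen}
If $\ell$ takes values in $[0,1]$, then $|\gen|\le\sqrt{2\,\CMI/n}$. If instead $\ell(w,Z)$ is $R$-sub-Gaussian under $Z\sim\mu$ for every possible output $w$, then $|\gen|\le\frac Rn\sqrt{(5n+8I(S;W))\,\CMI}$.
\end{lemma}

The first statement is due to Steinke and Zakynthinou~\cite[Theorem 1.2]{SZ}. The second is a routine variant, proved in Appendix~\ref{AppLast}.

\subsection{Class of learning algorithms}

Starting from a fixed $W_0\in\real^d$, the algorithm selects points $Z_t\in S$ and computes
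\begin{equation}
\label{EqnUpdate}
W_t=W_{t-1}-\eta_tF(W_{t-1},Z_t)+\xi_t,\qquad \xi_t\sim N(0,\sigma_t^2I_d),\qquad 1\le t\le T,
\end{equation}
where $\eta_t,\sigma_t>0$. This is the iteration of~\cite{PJL}, with their map $g$ equal to the identity. As in that paper, $F$ need not be the gradient of $\ell$.

\begin{assumption}
\label{AssF}
There are $L>0$ and $\lambda\ge0$ such that, for all $w,v,z$,
\[
\|F(w,z)\|\le L\qquad\text{and}\qquad\langle F(w,z)-F(v,z),w-v\rangle\ge-\lambda\|w-v\|^2.
\]
\end{assumption}

This holds if $F$ is a subgradient of an $L$-Lipschitz training loss $\phi$ that is \emph{$\lambda$-weakly convex}, meaning that $\phi(\cdot,z)+\frac\lambda2\|\cdot\|^2$ is convex. Convex losses have $\lambda=0$, and any loss with a $\lambda$-Lipschitz gradient is $\lambda$-weakly convex.

\begin{assumption}
\label{AssSamp}
For each $t$, the noise $\xi_t$ is independent of $(S,Z^{(t)},\xi^{(t-1)})$.
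\end{assumption}

Both assumptions are in force throughout. Assumption~\ref{AssSamp} lets $Z_t$ depend on the data and on all earlier iterates. We call the sampling rule \emph{oblivious} if $\xi^{(T)}$ is independent of $(S,Z^{(T)})$, so that it may inspect the data but not the iterates. These are the rules allowed in~\cite{PJL}. Define
\[
\Gamma:=\sum_{t=1}^T\frac{\eta_t^2L^2}{\sigma_t^2},\qquad \tau:=\sum_{t=1}^T\eta_t.
\]
Applying the chain rule and~\eqref{EqnRef} to the increments $W_t-W_{t-1}$ recovers the dimension-free bound of~\cite{PJL}: every function $W$ of the iterates satisfies
\begin{equation}
\label{EqnPJL}
\CMI\le I(S;W)\le\Gamma/2.
\end{equation}

A \emph{constant schedule} is one with $\eta_t=\eta$, $\sigma_t=\sigma$, and $\eta L\le\sigma$. In proofs about constant schedules, we translate and rescale $w$ and $F$ so that
\begin{equation}
\label{EqnNorm}
W_0=0,\qquad\eta=\sigma=1,\qquad L\le1,\qquad \Gamma=TL^2\le T.
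\end{equation}
This leaves $\Gamma$ and $\lambda\tau$ unchanged.

\section{Main results}
\label{SecMain}

\subsection{Bounds on conditional mutual information}

We first consider outputs $W=f(W_{t_1},\dots,W_{t_m})$, where $f$ is arbitrary and the \emph{checkpoints} $t_1<\dots<t_m$ are fixed. Since later steps can be dropped, we take $t_m=T$. Define, backward in time,
\[
v_t:=\begin{cases}\sigma_t^2&\text{if $t$ is a checkpoint},\\ \sigma_t^2+v_{t+1}/(1+2\lambda\eta_{t+1})&\text{otherwise},\end{cases}
\qquad\qquad a_t:=\frac{\eta_tL}{\sqrt{v_t}}.
\]
When $\lambda=0$, the quantity $v_t$ is the variance of the noise added from step $t$ through the next checkpoint.

\begin{theorem}
\label{ThmLast}
Under any sampling rule,
\[
\CMI\le\sum_{t=1}^T\left(a_t\sqrt{2\log(2n)}+2a_t^2\right).
\]
In particular, if $\sigma_t^2$ is proportional to $\eta_t$ and $\eta_tL\le\sigma_t$ for all $t$, then
\begin{equation}
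\label{EqnLast}
\CMI\le11\sqrt{(m+\lambda\tau)\,\Gamma\log n}.
\end{equation}
\end{theorem}

\begin{proof}
We build a process $V_t$ that skips most of the updates and is steered toward $W_t$ through its noise. Fix $p_t,\gamma_t\in(0,1]$, and let $B_t\sim\mathrm{Bernoulli}(p_t)$ be independent of each other and of everything else. Set $V_0=W_0$ and
\begin{equation}
\label{EqnShadow}
\begin{aligned}
D_t&=W_{t-1}-\eta_tF(W_{t-1},Z_t)-V_{t-1}+\frac{\eta_tB_t}{p_t}F(V_{t-1},Z_t),\\
V_t&=V_{t-1}-\frac{\eta_tB_t}{p_t}F(V_{t-1},Z_t)+\zeta_t,\qquad\text{where }\zeta_t=\xi_t+\gamma_tD_t.
\end{aligned}
\end{equation}
Then $W_t-V_t=(1-\gamma_t)D_t$. Let $Y_t=(Z_t,\zeta_t)$ if $B_t=1$, and $Y_t=(*,\zeta_t)$ otherwise. The \emph{transcript} $Y^{(T)}$ determines $V^{(T)}$.

Condition on $\tZ$. The history $\mathcal H_t=(U,Z^{(t)},\xi^{(t-1)},B^{(t-1)})$ determines $Y^{(t-1)}$ and is independent of $(B_t,\xi_t)$. In particular, $I(U;Y_t\mid Y^{(t-1)})\le I(\mathcal H_t;Y_t)$. Apply~\eqref{EqnRef} with the following product distribution: the first component is $*$ with probability $1-p_t$ and is otherwise uniform on the at most $2n$ points of $\tZ$, and the second is $N(0,\sigma_t^2I_d)$. Given $(\mathcal H_t,B_t)$, we have $\zeta_t\sim N(\gamma_tD_t,\sigma_t^2I_d)$. The chain rule therefore gives
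\begin{equation}
\label{EqnTranscript}
I(U;Y^{(T)}\mid\tZ)\le\sum_{t=1}^T\left(p_t\log(2n)+\frac{\gamma_t^2}{2\sigma_t^2}\E\|D_t\|^2\right).
\end{equation}

Next, for fixed $w,v,z$ and $B\sim\mathrm{Bernoulli}(p)$, we have
\begin{equation}
\label{EqnStep}
\E\Big\|w-\eta F(w,z)-v+\frac{\eta B}{p}F(v,z)\Big\|^2\le(1+2\lambda\eta)\|w-v\|^2+\eta^2L^2\Big(3+\frac1p\Big).
\end{equation}
Indeed, by Assumption~\ref{AssF} the mean of this vector has squared norm at most $(1+2\lambda\eta)\|w-v\|^2+4\eta^2L^2$, and its total variance is at most $\eta^2L^2(1/p-1)$.

Now choose $\gamma_t=\sigma_t^2/v_t$. At a checkpoint, $\gamma_t=1$ and $V_t=W_t$, so the transcript determines $W$. At any other time, $(1+2\lambda\eta_{t+1})(1-\gamma_t)v_t=v_{t+1}$. In both cases,~\eqref{EqnStep} shows that $x_t:=\E\|D_t\|^2/v_t$ satisfies
\[
x_t\le(1-\gamma_{t-1})x_{t-1}+a_t^2(3+1/p_t),
\]
with the first term absent for $t=1$. Summing over $t$ gives $\sum_t\gamma_tx_t\le\sum_ta_t^2(3+1/p_t)$. The last term in~\eqref{EqnTranscript} equals $\gamma_tx_t/2$, so
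\[
\CMI\le\sum_{t=1}^T\left(p_t\log(2n)+\frac{a_t^2}{2p_t}+\frac32a_t^2\right).
\]
Taking $p_t=\min\{1,a_t/\sqrt{2\log(2n)}\}$ proves the first claim. Under the additional conditions, $a_t\le1$, and Lemma~\ref{LemSum} in the Appendix gives $\sum_ta_t\le\sqrt{6(m+\lambda\tau)\Gamma}$. Since $\sqrt6\,(\sqrt{2\log(2n)}+2)\le11\sqrt{\log n}$ for $n\ge2$, we obtain~\eqref{EqnLast}.
\end{proof}

\begin{remark}
No such improvement holds for $I(S;W_T)$. Take a constant schedule, let $\mu$ be uniform on $\{\pm d^{-1/2}\}^d$, let $F(w,z)=-Lz$, and always select $z_1$. Up to an affine map, $W_T$ equals $\sqrt\Gamma z_1+N(0,I_d)$. This is $d$ uses of a binary Gaussian channel with signal-to-noise ratio $\Gamma/d$, so $I(S;W_T)\to\Gamma/2$ as $d\to\infty$.
\end{remark}

The average $\overline W=\frac1T\sum_{t=1}^TW_t$ involves every iterate, so Theorem~\ref{ThmLast} does not improve on~\eqref{EqnPJL} for this output. It needs a separate argument.

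\begin{theorem}
\label{ThmAvg}
Suppose $\lambda=0$, the schedule is constant, and the sampling rule is oblivious. If $W$ is a function of $\overline W$, then
\begin{equation}
\label{EqnAvg}
\CMI\le C\,\Gamma^{5/8}(\log n)^{3/8}\log(2+\Gamma).
\end{equation}
\end{theorem}

\begin{proof}
Use the normalization~\eqref{EqnNorm}. For an integer $1\le l\le T$ and an independent $G\sim N(0,I_d)$, let
\begin{equation}
\label{EqnBlur}
\Sigma=\sum_{t=1}^TW_t,\qquad\Sigma'=\Sigma+\sqrt{8T}\,l\,G.
\end{equation}
Then $\CMI\le I(U;\Sigma'\mid\tZ)+I(U;\Sigma\mid\Sigma',\tZ)$. Lemma~\ref{LemCoarse} bounds the first term by compression, and Lemma~\ref{LemFine} bounds the second using the Markov property of the iterates. Together they give
\begin{equation}
\label{EqnFour}
\CMI\le C\left(J^2Tp\log n+\frac{\Gamma}{sp}+\frac{J\Gamma s^2}{pTl^2}+\frac{\Gamma l}{T}\right)
\end{equation}
whenever $s,J\ge1$ are integers and $T/s\le2^J\le1/p$.

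Let $M=(\Gamma/\log n)^{1/4}$ and $N=\Gamma M^{-3/2}=M^{5/2}\log n=\Gamma^{5/8}(\log n)^{3/8}$. If $M<4$, then~\eqref{EqnPJL} gives $\CMI\le4N$. Otherwise, choose
\[
J=\lceil\log_2M\rceil,\qquad s=\lceil T/M\rceil,\qquad l=\lceil JTM^{-3/2}\rceil,\qquad p=\frac{M^{5/2}}{JT}.
\]
Since $T\ge\Gamma=M^4\log n$, these values satisfy the constraints, and the rounding changes $s$ and $l$ by at most a factor of two. The four terms in~\eqref{EqnFour} are at most $JN$, $JN$, $4N$, and $2JN$, respectively.
\end{proof}

\subsection{Consequences}

Combining the two theorems with Lemma~\ref{LemGen} and~\eqref{EqnPJL} gives bounds on the generalization error.

\begin{corollary}
\label{CorUpper}
Let $\ell$ take values in $[0,1]$. Under the conditions of~\eqref{EqnLast} and~\eqref{EqnAvg}, respectively,
\[
|\gen|\le\frac{5\big((m+\lambda\tau)\Gamma\log n\big)^{1/4}}{\sqrt n}
\qquad\text{and}\qquad
|\gen|\le\frac{C\,\Gamma^{5/16}(\log n)^{3/16}\sqrt{\log(2+\Gamma)}}{\sqrt n}.
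\]
For $R$-sub-Gaussian losses, both bounds hold after multiplication by $2R\sqrt{1+\Gamma/n}$.
\end{corollary}

The factor $\sqrt{1+\Gamma/n}$ is at most $\sqrt2$ whenever the bound $R\sqrt{\Gamma/n}$ of~\cite{PJL} is at most $R$.

\subsection{Lower bounds}

Divide the steps into epochs of length $n$, the last of which may be incomplete. A \emph{reordering} is an oblivious rule that selects no index twice within an epoch. Each complete epoch thus uses every example exactly once, and only the order depends on the data.

\begin{theorem}
\label{ThmLower}
Fix $n\ge C$, a constant schedule with $\Gamma\ge C$, an integer $m\ge1$, and $\lambda\ge0$. In each case below, there exist a dimension $d$, a distribution $\mu$, an $L$-Lipschitz training loss $\phi$ with subgradient $F$, and a reordering such that
\[
\gen\ge c\sqrt{\frac{\min\{n,\Gamma,N_*\}}{n}},
\]
where $\ell$ is the zero-one loss of a linear classifier.
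\begin{enumerate}
\item[(a)] $\phi$ is convex, $W$ is a suitable function of at most $m$ iterates, and $N_*=\sqrt{m\Gamma\log n}$. For $m=1$, one may take $W=W_T$.
\item[(b)] $\phi$ is convex, $W=\overline W$, and $N_*=\Gamma^{5/8}(\log n)^{3/8}$.
\item[(c)] $\phi$ is $\lambda$-weakly convex, $W=W_T$, and $N_*=\min\{\sqrt{\lambda\tau\Gamma\log n},\ \Gamma/\log^2\Gamma\}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b), together with Corollary~\ref{CorUpper} and~\eqref{EqnPJL}, give the table in the introduction. For its last row, take $m=T\ge\Gamma$. Parts (a) and (c) show that the dependence on $m+\lambda\tau$ in~\eqref{EqnLast} is optimal up to a constant when $\lambda\tau\log n\le\Gamma/\log^4\Gamma$. For larger $\lambda$, the last iterate comes within a factor $O(\log\Gamma)$ of $\min\{1,\sqrt{\Gamma/n}\}$.

\begin{proof}
The sampling rule will compute $N$ bits that overfit the sample and write them into the parameter vector. We use the normalization~\eqref{EqnNorm}.

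\emph{Parameters.} Let $\Gamma'=\Gamma/C_0\ge1$, where $C_0$ is a large universal constant, and let $r=\lfloor\min\{\frac14\log_2n,\Gamma'\}\rfloor$. In the three cases, respectively, set
\[
M_*=m,\qquad M_*=(\Gamma'/r)^{1/4},\qquad M_*=\min\Big\{\frac{\lambda T}4,\ \frac{\Gamma'}{r\log^4(5\Gamma')}\Big\}.
\]
Each choice satisfies $\sqrt{M_*\Gamma\log n}\ge cN_*$. If $M_*<1$ in case (c), the claim follows from case (a) with $m=1$, so assume $M_*\ge1$. Define the positive integers
\[
M=\Big\lfloor\min\Big\{M_*,\frac{\Gamma'}r,\frac nr\Big\}\Big\rfloor,\qquad
k=\Big\lfloor\min\Big\{\sqrt{\frac{\Gamma'}{Mr}},\frac n{Mr}\Big\}\Big\rfloor,\qquad N=Mkr.
\]
Then $Mr\ge c\min\{M_*\log n,\Gamma,n\}$ and $N\ge\frac12\min\{\sqrt{\Gamma'Mr},n\}$. It follows that
\begin{equation}
\label{EqnPar}
c\min\{n,\Gamma,N_*\}\le N\le n,\qquad Mk^2r\le\Gamma',\qquad M\le2^{8r}.
\end{equation}
For the last inequality, either $r=\lfloor\Gamma'\rfloor$ and $M=1$, or $r\ge\frac18\log_2n$. Since $N\le\sqrt{\Gamma'Mr}$, we also have
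\begin{equation}
\label{EqnParTwo}
NM^{3/2}\le\Gamma'\ \text{ in case (b)},\qquad N\log^2(5M)\le\Gamma'\ \text{ in case (c)}.
\end{equation}

\emph{Data.} A point $z=(i,y,u)$ is uniform on $\{1,\dots,N\}\times\{\pm1\}\times\{\pm1\}^r$. We call $i$ its feature, $y$ its label, and $u$ its tag. Let $\ell(w,z)=1\{y\,w(i)\le0\}$, where $w(i)$ is coordinate $i$ of $w$. Let $\kappa_i$ be the sum of the labels of the training points with feature $i$, and let $\theta_i$ be its sign, with ties broken by fair coins. The vector $\theta$ is uniform on $\{\pm1\}^N$.

\emph{Writing the bits.} Split the first $N$ coordinates into $M$ \emph{registers}, each made of $k$ \emph{words} of $r$ coordinates. Let $b=\lfloor T/(4Mk)\rfloor\ge1$ and $s=2bk$, so that
\[
2Ms\le T\le4Ms.
\]
Register $j$ is written during the \emph{phase} $P_j=\{(j-1)s+1,\dots,js\}$, which we divide into $k$ \emph{slots} of length $2b$, one for each word. The $b$ even steps in a slot are called \emph{active}.

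Let the masks $\omega_2,\omega_4,\dots$ run periodically through $\{\pm1\}^r$, and put $\varepsilon=6\sqrt s/b$. For an active step $t$, let $\pi_t(z)\in\real^N$ equal $\varepsilon\,\omega_t\odot u$ on the current word and zero elsewhere, where $\odot$ is the coordinatewise product. At all other steps, let $\pi_t(z)=0$. By~\eqref{EqnPar},
\[
\|\pi_t(z)\|^2\le72kr/b\le576Mk^2r/T\le L^2/9.
\]
Each active step \emph{requests} the tag $u$ for which $\omega_t\odot u$ is the current word of $\theta$. By Lemma~\ref{LemOrder}, with probability at least $1-1/n$ there is an order of each epoch that grants all requests. We use such orders if they exist, and arbitrary orders otherwise. This rule is a reordering. When all requests are granted, coordinate $i$ receives a total push of $6\sqrt s\,\theta_i$.

\emph{Preserving the bits.} This push exceeds the noise added during one phase, but it must be protected from the noise added at other times. Consider the linear system
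\begin{equation}
\label{EqnLinear}
X_t=(I-H_t)X_{t-1}+\pi_t(Z_t)+\xi_t,\qquad X_0=0,
\end{equation}
driven by the first $N$ coordinates of the noise. Lemma~\ref{LemWindow} supplies fixed diagonal matrices $H_t$ with two properties when all requests are granted. Coordinate $i$ of the output computed from~\eqref{EqnLinear} has sign $\theta_i$ with probability at least $0.84$, and $\max_t\|H_tX_{t-1}\|\le L/3$ with probability at least $0.98$. Lemma~\ref{LemClock} then supplies a single loss $\phi$, with the required convexity, whose iterates follow~\eqref{EqnLinear} on the latter event, except with probability $0.02$.

Hence, conditionally on any $(S,\theta)$ for which all requests are granted, $W(i)$ has sign $\theta_i$ with probability at least $0.8$. The coordinates $W(i)$ are almost surely nonzero, so $L_\mu(W)=1/2$ and
\[
\gen=\frac1{2n}\sum_{i=1}^N\E\big[\kappa_i\,\mathrm{sign}\,W(i)\big]\ge\frac{0.3N}{n}\,\E|\kappa_1|-\frac1n.
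\]
Finally, $\E\kappa_1^2=n/N\ge1$ and $\E\kappa_1^4\le4(n/N)^2$, so H\"older's inequality gives $\E|\kappa_1|\ge\frac12\sqrt{n/N}$. Thus $\gen\ge0.1\sqrt{N/n}$ for $n\ge400$, and~\eqref{EqnPar} completes the proof.
\end{proof}

\section{Examples}
\label{SecExamples}

\subsection{SGLD}

SGLD at inverse temperature $\beta$ uses $\sigma_t^2=2\eta_t/\beta$, so $\Gamma=\beta L^2\tau/2$. For posterior sampling~\cite{WT}, $\beta$ is of order $n$, and $\sqrt{\Gamma/n}$ does not decrease with the sample size. Fix $L$ and $\tau$, let $\eta\beta L^2$ be a small constant, and consider convex training losses and bounded evaluation losses. Uniform sampling gives error $O(n^{-1/2})$ for every output~\cite{Li}. Under oblivious data-dependent sampling, the worst-case error is
\[
\Theta\big((\log n/n)^{1/4}\big)\ \text{ for }W_T,\qquad n^{-3/16+o(1)}\ \text{ for }\overline W,\qquad\Theta(1)\ \text{ for the path}.
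\]
By Theorem~\ref{ThmLast}, the first rate remains valid for non-convex losses with a fixed smoothness constant. It also covers rules that look at the iterates, such as always selecting the example with the largest current loss.

\subsection{Data filtering}

The instances in Theorem~\ref{ThmLower} are artificial, and they use different losses for training and evaluation. The exponent $1/4$ also arises with a single linear loss and an ordinary filter, which discards the examples that agree least with the sample mean $\bar z$.

\begin{proposition}
\label{PropFilter}
Let $n\ge4$ be even, let $T$ be a multiple of $n$, and take a constant schedule with $1\le\Gamma\le n^2$. Let $d=\lceil\sqrt\Gamma\rceil+2$ and let $\mu$ be uniform on $\{\pm d^{-1/2}\}^d$. Set $\ell(w,z)=-L\langle w,z\rangle$, $F=\nabla_w\ell$, $W_0=0$, and $W=W_T/\|W_T\|$. On unit vectors, the loss is sub-Gaussian with $R=L/\sqrt d$.
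\begin{enumerate}
\item If the algorithm cycles through all of $S$, then $\gen\le CR\sqrt\Gamma/n$.
\item If it cycles through the $n/2$ points with the largest $\langle z_i,\bar z\rangle$, then $\gen\ge cR\,\Gamma^{1/4}/\sqrt n$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{AppFilter}. No example is used more than twice as often as under uniform sampling, yet the normalized error $\sqrt\Gamma/n$ is replaced by its square root.

\section{Conclusion}

When the sampling rule may depend on the data, the bound of Pensia, Jog, and Loh cannot be improved for general functions of the path. For convex losses, its exponent $1/2$ can be lowered to $5/16$ for the average and to $1/4$ for the last iterate, and no further. In this worst-case sense, averaging generalizes worse than keeping the last iterate.

Our bounds leave a gap of $\sqrt{\log\Gamma}$ for the average, and a gap of $\log\Gamma$ for the last iterate when $\lambda$ is large. The upper bound for averages uses obliviousness, and we do not know the exponent for rules that see the iterates. The lower bounds assume a constant schedule with $\eta L\le\sigma$, and Theorem~\ref{ThmLower} uses a very large dimension. Finding the worst case in a prescribed dimension remains open.

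\appendix

\section{Supporting lemmas for Theorem~\ref{ThmLast} and Corollary~\ref{CorUpper}}
\label{AppLast}

\begin{lemma}
\label{LemSum}
If $\sigma_t^2=\eta_t/\beta$ for some $\beta>0$, then $\sum_ta_t\le\sqrt{6(m+\lambda\tau)\Gamma}$.
\end{lemma}

\begin{proof}
Let $s_t$ be the sum of the stepsizes from step $t$ through the first checkpoint at or after $t$. We claim that
\[
\frac{\beta v_t}{1+2\lambda\eta_t}\ge\frac{s_t}{1+2\lambda s_t}.
\]
At a checkpoint this is an equality. At other times, backward induction shows that the left side is at least $u/(1+2\lambda u)$, where $u=\eta_t+s_{t+1}+2\lambda\eta_ts_{t+1}\ge s_t$. This proves the claim, and hence $a_t\le L\sqrt\beta\,\eta_t(s_t^{-1/2}+\sqrt{2\lambda})$.

The bound $\eta_t/\sqrt{s_t}\le2(\sqrt{s_t}-\sqrt{s_t-\eta_t})$ telescopes between checkpoints, so Cauchy--Schwarz gives $\sum_t\eta_t/\sqrt{s_t}\le2\sqrt{m\tau}$. Since $\Gamma=\beta L^2\tau$, we obtain $\sum_ta_t\le\sqrt\Gamma(2\sqrt m+\sqrt{2\lambda\tau})\le\sqrt{6(m+\lambda\tau)\Gamma}$.
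\end{proof}

\begin{proof}[Proof of the second statement of Lemma~\ref{LemGen}]
Let $z_i'$ be the unused partner of $z_i$ in $\tZ$, and let $\Delta_i=\ell(W,z_i')-\ell(W,z_i)$. If $U$ is replaced by an independent copy while $(W,\tZ)$ is kept, the $\Delta_i$ receive independent uniform signs. Under that law, $\exp\sum_i(\alpha\Delta_i-\alpha^2\Delta_i^2/2)$ has mean at most one for every $\alpha\in\real$. The Donsker--Varadhan inequality, optimized over $\alpha$, gives
\[
n|\gen|\le\Big(2\,\CMI\sum_i\E\Delta_i^2\Big)^{1/2}.
\]
Since $z_i'$ is independent of $(S,W)$, we have $\E\Delta_i^2\le R^2+\E(\ell(W,z_i)-L_\mu(W))^2$. A centered $R$-sub-Gaussian variable $X$ satisfies $\E e^{X^2/(4R^2)}\le\sqrt2$. A second use of Donsker--Varadhan, now against $\PP_S\otimes\PP_W$, gives
\[
\sum_i\E(\ell(W,z_i)-L_\mu(W))^2\le4R^2\Big(I(S;W)+\frac n2\log2\Big).
\]
The result follows because $2+4\log2\le5$.
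\end{proof}

\section{Supporting lemmas for Theorem~\ref{ThmAvg}}

This appendix uses the normalization~\eqref{EqnNorm} and the sums $\Sigma,\Sigma'$ from~\eqref{EqnBlur}.

\begin{lemma}
\label{LemCoarse}
Suppose $\lambda=0$. If $s,J\ge1$ are integers and $T/s\le2^J\le1/p$, then
\[
I(U;\Sigma'\mid\tZ)\le C\left(J^2Tp\log n+\frac\Gamma{sp}+\frac{J\Gamma s^2}{pTl^2}\right).
\]
\end{lemma}

\begin{proof}
Run~\eqref{EqnShadow} with $p_t=p$ and $\gamma_t=\gamma:=1/s$. By~\eqref{EqnStep}, $\E\|D_t\|^2\le(1-\gamma)^2\E\|D_{t-1}\|^2+4L^2/p$. Together with~\eqref{EqnTranscript}, this gives
\begin{equation}
\label{EqnStageOne}
\E\|W_t-V_t\|^2\le\E\|D_t\|^2\le\frac{4L^2s}p,\qquad I(U;Y^{(T)}\mid\tZ)\le Tp\log(2n)+\frac{2\Gamma}{sp}.
\end{equation}
The errors $W_t-V_t$ may add coherently over time, so we estimate their sum in a second stage. Rearranging~\eqref{EqnShadow} gives
\begin{equation}
\label{EqnContract}
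W_u=(1-\gamma)\big(W_{u-1}-F(W_{u-1},Z_u)\big)+\gamma V_u+(1-\gamma)\zeta_u.
\end{equation}
This is a damped recursion whose additive inputs are known from the transcript.

For each $t$ and $1\le j\le J$, define $W_{t,j}$ as follows. Start from $V_{t_0}$ at time $t_0=\max\{0,t-Js\}$ and run the recursion~\eqref{EqnContract} up to time $t$, with the same inputs. At each step, replace $F$ by $B'F/(2^jp)$, where $B'\sim\mathrm{Bernoulli}(2^jp)$ is a fresh coin. Also put $W_{t,0}=V_t$. The new coins are independent of the inputs, so~\eqref{EqnStep} and~\eqref{EqnStageOne} give
\begin{equation}
\label{EqnLevel}
\E\|W_{t,j}-W_t\|^2\le e^{-2J}\,\frac{4L^2s}p+\frac{4L^2s}{2^jp}\le\frac{8L^2s}{2^jp},\qquad 0\le j\le J.
\end{equation}
Let $q_j=2^{-j}/s$, draw further independent coins $\chi_{t,j}\sim\mathrm{Bernoulli}(q_j)$, and set
\[
\widehat\Sigma=\sum_{t=1}^TV_t+\sum_{t=1}^T\sum_{j=1}^J\frac{\chi_{t,j}}{q_j}(W_{t,j}-W_{t,j-1}).
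\]
Its mean over the coins $\chi$ is $\sum_tW_{t,J}$. Splitting the error into bias and variance and using~\eqref{EqnLevel},
\[
\E\|\widehat\Sigma-\Sigma\|^2\le T^2\,\frac{8L^2s}{2^Jp}+\sum_{j=1}^J\frac T{q_j}\cdot\frac{CL^2s}{2^jp}\le\frac{CJ\Gamma s^2}p.
\]

To compute $\widehat\Sigma$, it suffices to know the transcript, the new coins, and the points $Z_u$ retained in the runs for $W_{t,j}$ and $W_{t,j-1}$ with $\chi_{t,j}=1$. Call this information $\mathcal R$. The new coins determine which steps $u$ are needed, and their expected number is at most $\sum_jTq_j\cdot2Js\,2^jp=2J^2Tp$. Hence
\[
I(U;\mathcal R\mid\tZ)\le I(U;Y^{(T)}\mid\tZ)+2J^2Tp\log(2n).
\]
Finally,~\eqref{EqnRef} with reference $N(\widehat\Sigma,8Tl^2I_d)$ gives $I(U;\Sigma'\mid\mathcal R,\tZ)\le\E\|\widehat\Sigma-\Sigma\|^2/(16Tl^2)$. Adding the last two bounds proves the lemma.
\end{proof}

The next lemma does not use convexity. It relies on two classical results.
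\begin{itemize}
\item The entropy power inequality~\cite{DCT}. For independent random vectors $X_j$ with finite differential entropies and second moments, and nonnegative weights $c_j$ summing to one, $h(\sum_j\sqrt{c_j}X_j)\ge\sum_jc_jh(X_j)$. If the $X_j$ are centered, this is equivalent to
\begin{equation}
\label{EqnEPI}
\KL\Big(\sum_j\sqrt{c_j}X_j\,\Big\|\,N(0,I_d)\Big)\le\sum_jc_j\,\KL\big(X_j\,\|\,N(0,I_d)\big).
\end{equation}
\item Gaussian hypercontractivity~\cite{Nelson}, in its dual entropic form~\cite{CCE}. Let $\QQ$ be the joint Gaussian law of two standard vectors with cross-covariance $\varrho I_d$. If $c_1,c_2\in[0,1]$ and $(1-c_1)(1-c_2)\ge\varrho^2c_1c_2$, then every joint law $\PP$, with marginals $\PP_1,\PP_2$, satisfies
\begin{equation}
\label{EqnNelson}
c_1\KL(\PP_1\|\QQ_1)+c_2\KL(\PP_2\|\QQ_2)\le\KL(\PP\|\QQ).
\end{equation}
\end{itemize}

\begin{lemma}
\label{LemFine}
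If the sampling rule is oblivious, then $I(U;\Sigma\mid\Sigma',\tZ)\le C\Gamma l/T$.
\end{lemma}

\begin{proof}
Let $\PP$ be the law of the iterates given $\Theta=(\tZ,U,Z^{(T)})$. By obliviousness, it is the law of a Markov chain. Let $\QQ$ be the law of the Gaussian random walk, obtained by setting $F=0$. Auxiliary standard Gaussian vectors are independent of the path under both laws. For random vectors built from the path and these auxiliary vectors, write
\[
K(X)=\KL(\PP_X\|\QQ_X),\qquad K(X\mid X')=K(X,X')-K(X').
\]
All these quantities lie in $[0,\Gamma/2]$, by the chain rule and data processing. By~\eqref{EqnRef},
\[
I(U;\Sigma\mid\Sigma',\tZ)\le I(\Theta;\Sigma\mid\Sigma')\le\E K(\Sigma\mid\Sigma').
\]
We will split $\Sigma$ into nearly Gaussian pieces of increasing size and bound the right side recursively.

\emph{Step 1: Random partitions.} Let $\Lambda=6400$ and $l_i=\Lambda^il$, and let $i_*$ be the largest $i\ge0$ with $l_i\le T$. For $1\le i\le i_*$, divide $\{1,\dots,T\}$ into consecutive \emph{cells} of length $l_i$, possibly followed by one shorter cell. Mark a uniform point in each full cell of level $1$. For $i\ge2$, mark in each full cell of level $i$ a uniform choice among its $\Lambda$ marks of level $i-1$. All choices are independent of each other and of the algorithm. Within each level, the marks are then independent and uniform in their cells.

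Cutting after every mark of level $i$ divides time into at most $2T/l_i$ \emph{blocks}, each shorter than $2l_i$. These partitions are nested. Let $g_{i,t}$ be the midpoint of the level-$i$ block containing $t$, minus $t$, and let $g_{0,t}=0$. Define
\[
\Sigma_i=\sum_{t=1}^T(T+1-t-g_{i,t})(W_t-W_{t-1}),\qquad\Sigma_i'=\Sigma_i+\sqrt{8T}\,l_i\,G_i,
\]
with independent standard Gaussian $G_i$ and $G_0=G$. Then $(\Sigma_0,\Sigma_0')=(\Sigma,\Sigma')$. From now on, $K$ is computed with the marks fixed.

For $i\ge1$, the weights in $\Sigma_i$ are constant on level-$i$ blocks, while the weights $g_i-g_{i-1}$ in $\Sigma_{i-1}-\Sigma_i$ sum to zero on each of them. Under $\QQ$, the difference $\Sigma_{i-1}-\Sigma_i$ is therefore independent of the iterates at the ends of these blocks, and hence of $\Sigma_i$. Its law is $N(0,b_iI_d)$, where $b_i=\|g_i\|^2-\|g_{i-1}\|^2$ by orthogonality. We have $|g_{i,t}|\le l_i$. A block of length $x$ contributes $(x^3-x)/12$ to $\|g_i\|^2$, so convexity gives $\|g_i\|^2\ge T(l_i^2/4-1)/12\ge Tl_i^2/64$. Thus
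\begin{equation}
\label{EqnVar}
Tl_i^2/100\le b_i\le Tl_i^2.
\end{equation}

The marks are random so that the drift averages out. Suppose $t$ is point number $x$ of a full cell with full neighbors on both sides, and let $\bar t$ be the center of that cell. The block containing $t$ is bounded by the mark of this cell and one neighboring mark. That mark is on the right with probability $(x-1)/l_i$ and on the left otherwise. The expected midpoint of the block is therefore $\bar t+\frac12[1+(x-1)-(l_i-x+1)]=t$. So $\E g_{i,t}=0$ outside at most three cells.

Write $F_t=F(W_{t-1},Z_t)$ and condition on the run of the algorithm. The sum of $g_{i,t}F_t$ over one cell has norm at most $l_i^2L$, and such sums are independent when their cells are three or more apart. Consequently,
\begin{equation}
\label{EqnDrift}
\E\Big\|\sum_tg_{i,t}F_t\Big\|^2\le(9+10T/l_i)\,l_i^4L^2\le19\,\Gamma l_i^3.
\end{equation}

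\emph{Step 2: Each piece is nearly Gaussian.} We show that $e_i:=K(\Sigma_{i-1}\mid\Sigma_i)$ satisfies
\begin{equation}
\label{EqnPiece}
\E e_i\le C\Gamma l_i/T.
\end{equation}
Fix $i$, $\Theta$, and the marks. Let $\mathcal X$ list the iterates at the ends of the level-$i$ blocks. With $\alpha_t=g_{i,t}-g_{i-1,t}$, let $A_j$ be the sum of $\alpha_t(W_t-W_{t-1})$ over block $j$, and let $A=\sum_jA_j=\Sigma_{i-1}-\Sigma_i$. Since $\mathcal X$ determines $\Sigma_i$ and is independent of $A$ under $\QQ$, convexity gives $e_i\le K(A\mid\mathcal X)$.

By the Markov property, the $A_j$ are independent given $\mathcal X$ under both laws. Hence $\sum_jK(A_j\mid\mathcal X)\le\Gamma/2$. Under $\QQ$ we have $A_j\sim N(0,u_jI_d)$ with $u_j\le8l_i^3$, and we discard blocks with $u_j=0$. Let $\bar A_j=\E_\PP[A_j\mid\mathcal X]$. The divergence $K(A_j\mid\mathcal X)$ is the sum of $\E_\PP\|\bar A_j\|^2/(2u_j)$ and the average divergence of the centered conditional law from $N(0,u_jI_d)$. Applying~\eqref{EqnEPI} to the centered laws, with weights $u_j/b_i$, we obtain
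\begin{equation}
\label{EqnMeans}
K(A\mid\mathcal X)\le\frac{4\Gamma l_i^3}{b_i}+\frac{\E_\PP\|\sum_j\bar A_j\|^2}{2b_i},\qquad\sum_j\E_\PP\|\bar A_j\|^2\le8\Gamma l_i^3.
\end{equation}

Write $\bar A_j=\nu_j-\Phi_j$, where $\nu_j$ and $\Phi_j$ are the conditional means, given $\mathcal X$, of the sums of $\alpha_t\xi_t$ and $\alpha_tF_t$ over block $j$. By the Markov property, $\nu_j$ depends only on the iterates at the two ends of that block. It has mean zero given the iterates before the block, so the $\nu_j$ are orthogonal. Since $\|\Phi_j\|\le4l_i^2L$, the second bound in~\eqref{EqnMeans} gives
\[
\E_\PP\Big\|\sum_j\nu_j\Big\|^2=\sum_j\E_\PP\|\bar A_j+\Phi_j\|^2\le C\Gamma l_i^3.
\]
After averaging over $\Theta$ and the marks, Jensen's inequality and~\eqref{EqnDrift} at levels $i$ and $i-1$ give $\E\|\sum_j\Phi_j\|^2\le C\Gamma l_i^3$. Substituting both estimates into~\eqref{EqnMeans} and using~\eqref{EqnVar} proves~\eqref{EqnPiece}.

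\emph{Step 3: A recursion.} Suppose $X_1,X_2$ have conditional correlation $\varrho$ given $X_0$ under $\QQ$, where all three are among the vectors $\Sigma_i,\Sigma_i'$. Applying~\eqref{EqnNelson} to the standardized conditional laws, with $c_1=1-\varrho^2$ and $c_2=1/2$, gives
\begin{equation}
\label{EqnHyper}
K(X_2\mid X_0)\le2\varrho^2K(X_1\mid X_0)+2K(X_2\mid X_1,X_0).
\end{equation}
Let $\Psi_i=K(\Sigma_i\mid\Sigma_i')=K(\Sigma_i)-K(\Sigma_i')$ and $y_i=K(\Sigma_i\mid\Sigma_{i-1}')$. We use~\eqref{EqnHyper} twice, both times with $X_0=\Sigma_{i-1}'$ and $X_1=\Sigma_i$.

First take $X_2=\Sigma_{i-1}$. Under $\QQ$, the sequence $\Sigma_i,\Sigma_{i-1},\Sigma_{i-1}'$ has independent increments of variances $b_i$ and $8Tl_{i-1}^2$. Thus $\varrho^2\le8Tl_{i-1}^2/b_i\le800/\Lambda^2$. Also, $K(\Sigma_{i-1}\mid\Sigma_i,\Sigma_{i-1}')\le K(\Sigma_{i-1},\Sigma_{i-1}'\mid\Sigma_i)=e_i$. Therefore
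\[
\Psi_{i-1}\le1600\,y_i/\Lambda^2+2e_i.
\]
Next take $X_2=\Sigma_i'$. The conditional variance of $\Sigma_i$ is at most $b_i+8Tl_{i-1}^2\le2Tl_i^2$, so $\varrho^2\le1/4$. The last term of~\eqref{EqnHyper} vanishes, and we get $K(\Sigma_i'\mid\Sigma_{i-1}')\le y_i/2$. Hence $K(\Sigma_{i-1}')\ge K(\Sigma_i')-y_i/2$, and
\[
y_i=K(\Sigma_i,\Sigma_{i-1}')-K(\Sigma_{i-1}')\le K(\Sigma_i)+e_i-K(\Sigma_i')+y_i/2.
\]
So $y_i\le2\Psi_i+2e_i$. Combining the two estimates gives $\Psi_{i-1}\le\Psi_i/(2\Lambda)+3e_i$, and by~\eqref{EqnPiece},
\[
\frac{\E\Psi_{i-1}}{l_{i-1}}\le\frac12\cdot\frac{\E\Psi_i}{l_i}+\frac{C\Gamma}T.
\]
At the top level, $\Psi_{i_*}\le\Gamma/2\le\Lambda\Gamma l_{i_*}/T$. Iterating downward yields $\E\Psi_0\le C\Gamma l/T$, as required.
\end{proof}

\section{Supporting lemmas for Theorem~\ref{ThmLower}}

We use the notation from the proof of Theorem~\ref{ThmLower}.

\begin{lemma}
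\label{LemOrder}
For $n\ge C$, with probability at least $1-1/n$, every epoch can be ordered so that all requests are granted.
\end{lemma}

\begin{proof}
Recall that $2^r\le n^{1/4}$. By Hoeffding's inequality, a given tag occurs at least $\frac34n2^{-r}$ times in $S$, except with probability $e^{-c\sqrt n}$.

Fix a tag and an epoch. Suppose a slot has $b'$ active steps in that epoch. Because the masks are periodic, these steps request the tag $\lfloor b'2^{-r}\rfloor$ or $\lceil b'2^{-r}\rceil$ times. Because the words of $\theta$ are independent and uniform, this count has mean $b'2^{-r}$, and the counts of different slots are independent. The total has mean at most $(n+1)2^{-r-1}$.

If the epoch meets at most two slots, the total is at most $\frac34n2^{-r}$ deterministically. Otherwise the same bound holds except with probability $e^{-c\sqrt n}$, again by Hoeffding's inequality. An epoch of the second kind contains a whole slot, so there are at most $Mk\le n$ such epochs.

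By a union bound, with probability at least $1-1/n$ no tag is requested more often in an epoch than it occurs in $S$. We can then assign distinct examples with the requested tags to the active steps, and the remaining examples to the other steps.
\end{proof}

\begin{lemma}
\label{LemWindow}
There are diagonal matrices $H_t$, not depending on the data, with $H_t\succeq0$ in cases (a) and (b) and $H_t\succeq-\lambda I$ in case (c), such that the following holds for every $\theta$ when all requests are granted. Coordinate $i$ of the output computed from~\eqref{EqnLinear} has sign $\theta_i$ with probability at least $0.84$, and $\max_t\|H_tX_{t-1}\|\le L/3$ with probability at least $0.98$.
\end{lemma}

\begin{proof}
On register $j$, the matrix $H_t$ will act as a scalar $q_{j,t}$. We write $X_{j,t}$, $\pi_{j,t}$, and $\xi_{j,t}$ for restrictions to that register. For the first property, it suffices to show that coordinate $i$ of the output is Gaussian, with a mean of sign $\theta_i$ whose size is at least the standard deviation.

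For the second property, let $c_u$ be scalars with $\sum_uc_u^2\le V$. L\'evy's maximal inequality and Gaussian concentration give
\[
\PP\Big(\max_t\Big\|\sum_{u\le t}c_u\xi_{j,u}\Big\|>\sqrt V(\sqrt{kr}+x)\Big)\le2e^{-x^2/2}.
\]
Since $M\le2^{8r}$, any $10M^3$ such maxima are simultaneously at most $C\sqrt{Vkr}$, each with its own $V$, with probability at least $0.98$. We call this the maximal bound. The constants $C$ in this proof do not depend on $C_0$.

\emph{Case (a).} Take $H_t=0$, and let register $j$ of the output be register $j$ of $W_{js}-W_{(j-1)s}$. This uses $M\le m$ iterates. Coordinate $i$ has mean $6\sqrt s\,\theta_i$ and variance $s$. If $M=1$, we may instead output $W_T$, for which the variance is $T\le4s$.

\emph{Case (b).} We hold each register near zero, except while it is written and for one phase afterward. Let $\delta=\sqrt M/s$. Then $\delta\ge1/s$, and $\delta\le4M^{3/2}/\Gamma\le1/2$ by~\eqref{EqnParTwo}. Set $q_{j,t}=0$ for $t\in P_j\cup P_{j+1}$ and $q_{j,t}=\delta$ otherwise. We have
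\[
\sum_{t=1}^TX_{j,t}=\sum_{t=1}^Th_t(\pi_{j,t}+\xi_{j,t}),\qquad h_t=\sum_{u=t}^T\ \prod_{v=t+1}^u(1-q_{j,v}).
\]
For $t\in P_j$ we have $h_t\ge s$, because $(j+1)s\le T$. For all $t$, separating the terms with $u\in P_j\cup P_{j+1}$ gives
\[
h_t\le\frac1\delta+2s(1-\delta)^{\max\{0,(j-1)s-t\}}\,1\{t\le(j+1)s\}.
\]
Hence $\sum_th_t^2\le2T/\delta^2+8s^2(2s+1/\delta)\le32s^3$. The mean of each coordinate has the correct sign and size at least $6s^{3/2}$, which proves the first property.

Let $O_{j,t}=(1-\delta)O_{j,t-1}+\xi_{j,t}$, with $O_{j,0}=0$. Cover time by at most $5M^{3/2}$ intervals of length $\lceil1/\delta\rceil$. On the interval starting after $t_0$, we have $\|O_{j,t}\|\le\|\sum_{u\le t}(1-\delta)^{t_0-u}\xi_{j,u}\|$, to which the maximal bound applies with $V=64/\delta$. Apply it also to the sum of the noise over $P_j\cup P_{j+1}$. With probability at least $0.98$, for all $j$ and $t$,
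\[
\|O_{j,t}\|^2\le Ckr/\delta,\qquad\|X_{j,(j+1)s}\|^2\le Ckrs.
\]
Before $P_j$ we have $X_{j,t}=O_{j,t}$, and after $P_{j+1}$ their difference shrinks by the factor $1-\delta$ at each step. The registers leave their free periods $s$ steps apart, so
\[
\|H_tX_{t-1}\|^2\le C\delta^2\Big(\frac{Mkr}\delta+krs\sum_{i\ge0}e^{-2\delta si}\Big)\le C\delta N\le\frac{CNM^{3/2}}T.
\]
By~\eqref{EqnParTwo}, this is at most $L^2/9$ when $C_0$ is large.

\emph{Case (c).} We contract each register before it is written and expand it afterward. Let $\Lambda=\log(5M)$ and $\varphi(x)=\min\{x,\sqrt{\Lambda x}\}$ for $x\ge1$. Then $\varphi\ge1$, and $\varphi'(x)^2\le\min\{1,\Lambda/x\}$ almost everywhere. Set
\[
g_{j,t}=\varphi\big(1+\mathrm{dist}(t,P_j)/s\big),\qquad q_{j,t}=1-g_{j,t}/g_{j,t-1}.
\]
Then $|q_{j,t}|\le1/s\le4M/T\le\lambda$. Since $g_{j,t}=1$ on $P_j$, we have
\[
\frac{X_{j,t}}{g_{j,t}}=\sum_{u\le t}\Big(\pi_{j,u}+\frac{\xi_{j,u}}{g_{j,u}}\Big),\qquad
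\sum_{u=1}^Tg_{j,u}^{-2}\le s+2s\int_1^{5M}\Big(\frac1{x^2}+\frac1{\Lambda x}\Big)dx\le5s.
\]
Coordinate $i$ of $X_{j,T}/g_{j,T}$ therefore has mean $6\sqrt s\,\theta_i$ and variance at most $5s$, which proves the first property.

By the maximal bound, with probability at least $0.98$ we have $\|X_{j,t}/g_{j,t}\|^2\le Ckrs$ for all $j$ and $t$. If $i=\lceil t/s\rceil$, both $t-1$ and $t$ are at distance at least $(|i-j|-1)s$ from $P_j$. Hence $(g_{j,t}-g_{j,t-1})^2\le\Lambda/(s^2\max\{1,|i-j|\})$, and
\[
\|H_tX_{t-1}\|^2\le Ckrs\sum_{j=1}^M(g_{j,t}-g_{j,t-1})^2\le\frac{Ckr\Lambda^2}s\le\frac{CN\Lambda^2}T.
\]
By~\eqref{EqnParTwo}, this is again at most $L^2/9$.
\end{proof}

The last lemma removes the dependence of the losses on time. The norm of the noise accumulated in many extra coordinates serves as a clock.

\begin{lemma}
\label{LemClock}
Let $\lambda\ge0$, let $H_t\succeq-\lambda I$ be diagonal, and suppose $\|\pi_t(z)\|\le L/3$. There are a dimension $d>N$ and an $L$-Lipschitz, $\lambda$-weakly convex loss $\phi$ with the following property. For any fixed $Z^{(T)}$, outside an event of probability at most $0.02$, the first $N$ coordinates $x_t$ of $W_t$ obey the recursion~\eqref{EqnLinear} at every step with $\|H_tx_{t-1}\|\le L/3$.
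\end{lemma}

\begin{proof}
For a diagonal $H\succeq0$ with pseudoinverse $H^\dagger$, define
\[
\psi_H(x)=\max\Big\{\langle p,x\rangle-\tfrac12p^\top H^\dagger p:\ p\in\mathrm{range}(H),\ \|p\|\le L/3\Big\}.
\]
This function is convex. Its gradient is the unique maximizer, which has norm at most $L/3$ and equals $Hx$ when $\|Hx\|\le L/3$. By strong concavity of the objective, the gradient is $\|H\|_{\mathrm{op}}$-Lipschitz. Write $H_t=H_t^+-H_t^-$ for the positive and negative parts, and set
\[
\phi_t(x,z)=\psi_{H_t^+}(x)-\psi_{H_t^-}(x)-\langle\pi_t(z),x\rangle.
\]
Then $\phi_t$ is $\lambda$-weakly convex, is $(1+\sqrt2)L/3$-Lipschitz, and vanishes at $x=0$. Its gradient is $H_tx-\pi_t(z)$ whenever $\|H_tx\|\le L/3$.

For $w=(x,x')\in\real^N\times\real^{d'}$, define
\[
\phi(w,z)=\max_{1\le t\le T}\bigg\{\phi_t(x,z)+\frac L{2T}\sum_{i=1}^{t-1}\Big(\|x'\|-\sqrt{d'(i-1/2)}\Big)\bigg\}.
\]
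Each piece is $\lambda$-weakly convex. Each is also $L$-Lipschitz, because $(1+\sqrt2)^2/9+1/4<1$. The maximum inherits both properties. Let $F$ be a subgradient of the first maximizing piece.

Since $\|F\|\le L$, the iterate $W_t$ is within $TL$ of $\xi_1+\dots+\xi_t$. Let $d'\to\infty$ with everything else fixed. Uniformly over $Z^{(T)}$, the norms $\|x_t\|$ stay bounded in probability, while $\|x_{t-1}'\|/\sqrt{d'}\to\sqrt{t-1}$ in probability. At $W_{t-1}$, the summands with $i<t$ are therefore positive and those with $i\ge t$ are negative, all of order $\sqrt{d'}$. With probability tending to one, piece $t$ is thus the unique maximizer at step $t$ for every $t\le T$. It remains to take $d'$ large enough.
\end{proof}

\section{Details for the data filtering example}
\label{AppFilter}

\begin{proof}[Proof of Proposition~\ref{PropFilter}]
Let $v$ be the mean of the points through which the algorithm cycles. Then $W_T$ is a positive multiple of $\sqrt\Gamma v+G$, where $G\sim N(0,I_d)$ is independent of $S$. By symmetry, $\E[(x+G)/\|x+G\|]=\psi(\|x\|)\,x$ for a scalar function $\psi$. Writing $G=(G_1,G')$ with $G'\in\real^{d-1}$, we have
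\[
\frac{\mathrm d}{\mathrm da}\big(a\psi(a)\big)=\E\frac{\|G'\|^2}{((a+G_1)^2+\|G'\|^2)^{3/2}}.
\]
Since $d\ge3$, this derivative lies in $[0,C/\sqrt d]$, and it is at least $c/\sqrt d$ for $0\le a\le\sqrt d$. Hence $c/(\sqrt d+a)\le\psi(a)\le C/\sqrt d$. Moreover,
\[
\gen=L\,\E\langle W,\bar z\rangle=L\sqrt\Gamma\ \E\big[\psi(\sqrt\Gamma\|v\|)\,\langle v,\bar z\rangle\big].
\]
In the first case, $v=\bar z$ and $\E\|\bar z\|^2=1/n$, which gives the upper bound.

In the second case, let $\zeta$ be a median of the scores $\langle z_i,\bar z\rangle$, and let $A_{ij}=|\langle z_i-z_j,\bar z\rangle|$. Then
\[
\langle v,\bar z\rangle=\|\bar z\|^2+\frac1n\sum_i|\langle z_i,\bar z\rangle-\zeta|\ge\frac1{2n^2}\sum_{i\ne j}A_{ij}.
\]
Since $\langle z_i-z_j,z_i+z_j\rangle=0$, given $(z_i,z_j)$ the variable $nA_{ij}$ is the absolute value of a Rademacher sum with variance $(n-2)\|z_i-z_j\|^2/d$. Also, $\|z_i-z_j\|\le2$ and $\E\|z_i-z_j\|^2=2$. Khintchine's inequality therefore gives $(\E\sqrt{A_{ij}})^2\ge c/\sqrt{nd}$.

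An $n\times d$ matrix of independent signs has expected operator norm at most $C(\sqrt n+\sqrt d)$~\cite[Section 4.4]{Vershynin}. As $d\le n+2$, it follows that $\E\|v\|\le C/\sqrt d$. Thus $B:=\sqrt d+\sqrt\Gamma\|v\|$ satisfies $\E B\le C\sqrt d$. By Cauchy--Schwarz,
\[
\E\frac{A_{ij}}B\ge\frac{(\E\sqrt{A_{ij}})^2}{\E B}\ge\frac c{d\sqrt n}.
\]
Since $\sqrt\Gamma\le d\le4\sqrt\Gamma$, we conclude that $\gen\ge cL\sqrt\Gamma/(d\sqrt n)\ge cR\,\Gamma^{1/4}/\sqrt n$.
\end{proof}

\end{document}
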